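# A Short Proof of the Generalization Bound for Gradual Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual fine-tuning (GFT) trains a classifier on a sequence of labeled source domains before applying it to an unlabeled target. Ma, Louvan and Wang (2024) bound its target error by combining a recursion along the sequence with a generalization theorem for non-stationary time series. In this paper, we prove their bound, with the same constants, using neither tool. We compare the final classifier directly with the first and apply McDiarmid's inequality once. For two or more sources, this gives a stronger bound in which no intermediate domain appears. We also prove the single-source case, except when the entire training set is one example, where we show that the stated bound is false.

## 1 Introduction

When a target domain has no labels, a learner must rely on related domains that do. With several such sources, one option is to order them and fine-tune a model on each in turn. Ma et al. (2024) study this procedure and choose the order by routing in a graph of Wasserstein distances. Their routing criteria come from their main result, Theorem 5.2 of their paper, which bounds the target error along any path.

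The published proof has four stages. It compares the classifiers on each edge, iterates that comparison to bound the final classifier's average risk over all sources, estimates a weighted discrepancy, and invokes a theorem of Kuznetsov & Mohri (2020) based on sequential complexity. Our starting point is that the last training stage minimizes the empirical loss over the whole class. Up to sampling error, its output is therefore as good on the last source as any other classifier, including the first one on the path. Only the first and last samples need to be controlled.

We make two contributions. First, we turn this observation into a bound that involves only the two ends of the path. Second, we deduce the theorem of Ma et al. by comparing coefficients. The two standard lemmas we need are proved in full, and McDiarmid's inequality is the only concentration result we cite.

## 2 Related Work

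**Domain adaptation.** Controlling a change of risk by a transport distance is a familiar technique (Courty et al., 2017; Shen et al., 2018). Our Lemma 5.1 is the version of Wang et al. (2022). Lemma 5.2 is the classical symmetrization and contraction estimate (Ledoux & Talagrand, 1991; Bartlett & Mendelson, 2002), with its textbook proof (Mohri et al., 2018). Neither lemma is new.

**Gradual domain adaptation.** Kumar et al. (2020) analyzed self-training through unlabeled intermediate domains. Wang et al. (2022) reduced the dependence on their number from exponential to linear. They gave both an edge-by-edge bound with unspecified constants and the online-learning analysis that Ma et al. adapt. Dong et al. (2022) treat labeled intermediate domains, also through sequential Rademacher complexity. We know of no other proof of the GFT bound than the original one.

**Learning from multiple sources.** Crammer et al. (2008) combine uniform convergence with distances between sources. The closest work in method is Mohri & Muñoz Medina (2012). They apply McDiarmid's inequality to independent examples from drifting distributions, and compare a minimizer of the pooled loss with a best classifier in the class. We use both ideas. What we add is the reduction of the GFT theorem to a single deviation variable, built from two of the samples, that fits within the stated constants.

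## 3 Problem Setup

Let $\mathcal X$ be a compact subset of the Euclidean unit ball of $\mathbb R^d$, let $\mathcal Y=\{-1,+1\}$, and let $\mathcal H$ be a class of classifiers $h:\mathcal X\to\mathcal Y$. Given a loss $\mathcal L$ and an example $z=(x,y)$, write $\ell_h(z)=\mathcal L(h(x),y)$.

There are $K$ source distributions $D_t$ and a target distribution $D_T$ on $\mathcal X\times\mathcal Y$. Source $t$ supplies a sample $S_t$ of size $n_t$, and all examples are drawn independently. The expected and empirical losses are

$$
\epsilon_t(h)=\mathbb E_{z\sim D_t}\,\ell_h(z),\qquad \hat\epsilon_t(h)=\frac1{n_t}\sum_{z\in S_t}\ell_h(z).
$$

The risks $\epsilon_T$ on the target and $\epsilon_D$ on a general distribution $D$ are defined likewise. As usual, suprema and selected minimizers are taken to be measurable. The symbols $\sigma_i$ denote independent uniform signs.

**Assumptions.** These are collected from Sections 3 and 5 and Appendix A of Ma et al. (2024).

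- **(A1)** Every $h\in\mathcal H$ is $R$-Lipschitz in the Euclidean norm.
- **(A2)** The loss is $L$-Lipschitz in each argument, and $|\mathcal L|\le B$.
- **(A3)** For each source, the Rademacher complexity satisfies $\mathbb E_{S_t,\sigma}\sup_h\frac1{n_t}\sum_{i=1}^{n_t}\sigma_ih(x_i)\le B/\sqrt{n_t}$.

**Distances.** For $p\ge1$, let $W_p$ be the Wasserstein-$p$ distance for the Euclidean norm on $\mathcal X\times\mathcal Y$. We use only its symmetry, its triangle inequality (Villani, 2009), and the inequality

$$
W_p(D,D')\ge\inf_\pi\int\|z-z'\|_2\,\mathrm d\pi(z,z'),\tag{1}
$$

where $\pi$ ranges over couplings of $D$ and $D'$. The formula displayed by Ma et al. instead minimizes $\int\|z-z'\|_p\,\mathrm d\pi$. For $1\le p\le2$ it has the same three properties, so our proofs cover it. For $p>2$ their theorem is false under that formula, and the usual definition is needed (Appendix C).

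**Problem Statement.** Given $\delta\in(0,1)$, we seek a bound on the target risk of the GFT classifier that holds with probability at least $1-\delta$. We abbreviate

$$
\Lambda=L\sqrt{R^2+1},\qquad c=B\sqrt{8\log(1/\delta)}.
$$

## 4 Gradual Fine-Tuning

Fix a path through $\kappa$ distinct sources, numbered $1,\dots,\kappa$ in training order. Its edge lengths are $\Delta_{t,t+1}=W_p(D_t,D_{t+1})$, and its total sample size is $N=\sum_{t=1}^\kappa n_t$. At stage $t$, GFT starts from the current model and computes

$$
\hat h_t\in\operatorname*{arg\,min}_{h\in\mathcal H}\hat\epsilon_t(h).\tag{2}
$$

The output is $\hat h_\kappa$. The choice among minimizers may depend on the earlier stages in any way.

## 5 Theoretical Analysis

This section states the results, and Appendix A proves them. The first lemma moves a classifier between distributions. The second moves between a distribution and its sample.

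**Lemma 5.1.** *For all $h\in\mathcal H$ and all distributions $D,D'$ on $\mathcal X\times\mathcal Y$,*

$$
|\epsilon_D(h)-\epsilon_{D'}(h)|\le\Lambda W_p(D,D').
$$

**Lemma 5.2.** *The deviation $\Phi_t=\sup_{h\in\mathcal H}\big(\epsilon_t(h)-\hat\epsilon_t(h)\big)$ satisfies*

$$
\mathbb E\Phi_t\le2\,\mathbb E_{S_t,\sigma}\sup_h\frac1{n_t}\sum_{i=1}^{n_t}\sigma_i\ell_h(z_i)\le\frac{2LB}{\sqrt{n_t}}.
$$

Using these at the two ends of the path gives our main estimate.

**Theorem 5.3 (endpoint bound).** *If $\kappa\ge2$, then with probability at least $1-\delta$,*

$$
\begin{aligned}
\epsilon_T(\hat h_\kappa)\le{}&\Lambda W_p(D_T,D_\kappa)+\hat\epsilon_1(\hat h_1)+\Lambda W_p(D_1,D_\kappa)\\
&+2LB\Big(\frac1{\sqrt{n_1}}+\frac1{\sqrt{n_\kappa}}\Big)+c\sqrt{\frac1{n_1}+\frac1{n_\kappa}}.
\end{aligned}\tag{3}
$$

The statement of Ma et al. also contains the sequential Rademacher complexity of $\mathcal H$ with loss $\mathcal L$. As in Wang et al. (2022), this is

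$$
\mathcal R^{\rm seq}_\kappa(\mathcal H)=\sup_{\mathbf z}\,\mathbb E_\sigma\sup_h\sum_{i=1}^N\sigma_iq_i\,\ell_h\big(\mathbf z_i(\sigma_1,\dots,\sigma_{i-1})\big).
$$

Here $\mathbf z_i$ ranges over maps $\{\pm1\}^{i-1}\to\mathcal X\times\mathcal Y$, and $q_i=1/(\kappa n_t)$ for the indices belonging to source $t$. Taking constant maps shows the only two facts we need. The quantity is nonnegative, and for $\kappa=1$ the first inequality of Lemma 5.2 gives

$$
\mathbb E\Phi_1\le2\mathcal R^{\rm seq}_1(\mathcal H).\tag{4}
$$

**Theorem 5.4 (Ma et al., 2024, Theorem 5.2).** *For any path with $N\ge2$, with probability at least $1-\delta$,*

$$
\begin{aligned}
\epsilon_T(\hat h_\kappa)\le{}&L\sqrt{R^2+1}\,W_p(D_T,D_\kappa)+\hat\epsilon_1(\hat h_1)+\Big(1+\frac1\kappa\Big)L\sqrt{R^2+1}\sum_{t=1}^{\kappa-1}\Delta_{t,t+1}\\
&+\frac{\big(4\sqrt2LB+2\sqrt2B\sqrt{\log(1/\delta)}\big)(\kappa-1)}{\kappa}\sum_{t=1}^{\kappa}\frac1{\sqrt{n_t}}\\
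&+6B\sqrt{4\pi\log N}\;\mathcal R^{\rm seq}_\kappa(\mathcal H)+\frac{B\sqrt{8\log(1/\delta)}+1}{\kappa}\sqrt{\sum_{t=1}^\kappa\frac1{n_t}}.
\end{aligned}\tag{5}
$$

The condition $N\ge2$ is absent from the original statement. It excludes only $\kappa=n_1=1$, where (5) can fail (Appendix C).

For $\kappa\ge2$, the bound (3) is never larger than (5). Their **first and second** terms agree. In the **third**, the path length is replaced by the distance between the endpoints. The **fourth and sixth** terms of (5) together dominate the sampling error in (3), and the **fifth** is not needed. With equal sample sizes $n$, the sampling error falls from order $\kappa/\sqrt n$ to order $1/\sqrt n$.

The proofs apply unchanged to real-valued classifiers when $\kappa\ge2$ or $B\ge1/8$. Appendix B shows that (5) also holds when each stage merely avoids increasing its training loss.

## 6 Graph Routing

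A routing rule based on estimated distances chooses its path from the data, whereas the theorems above concern a fixed path. The endpoint bound handles this at small cost. The event used in its proof depends only on the ordered pair of end sources. On that event, the argument applies to every $\hat h_1\in\mathcal H$ and every empirical minimizer on $S_\kappa$. By a union bound, replacing $\delta$ with $\delta/(K(K-1))$ in $c$ makes (3) valid for all paths with $\kappa\ge2$ simultaneously, and hence for any rule that selects among them.

## 7 Conclusion

The GFT bound follows from one comparison of classifiers and one use of bounded differences. The proof shows that (i) the recursion over edges, the discrepancy estimate and the time-series theorem can all be omitted, and (ii) under exact minimization, a smaller bound holds that ignores the intermediate sources. Explaining the observed benefit of those sources therefore requires a finer analysis, for example of how initialization selects a minimizer.

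## References

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9):2050–2057, 2004.

N. Courty, R. Flamary, A. Habrard, and A. Rakotomamonjy. Joint distribution optimal transportation for domain adaptation. *NeurIPS*, 2017.

K. Crammer, M. Kearns, and J. Wortman. Learning from multiple sources. *JMLR*, 9:1757–1774, 2008.

J. Dong, S. Zhou, B. Wang, and H. Zhao. Algorithms and theory for supervised gradual domain adaptation. arXiv:2204.11644, 2022.

A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. *ICML*, 2020.

V. Kuznetsov and M. Mohri. Discrepancy-based theory and algorithms for forecasting non-stationary time series. *Annals of Mathematics and Artificial Intelligence*, 88(4):367–399, 2020.

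M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Ma, S. Louvan, and Z. Wang. Gradual fine-tuning with graph routing for multi-source unsupervised domain adaptation. arXiv:2411.07185, 2024. Also in *CoLLAs*, PMLR 274:324–341.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012. arXiv:1205.4343.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

J. Shen, Y. Qu, W. Zhang, and Y. Yu. Wasserstein distance guided representation learning for domain adaptation. *AAAI*, 2018.

C. Villani. *Optimal Transport: Old and New*, Chapter 6. Springer, 2009.

H. Wang, B. Li, and H. Zhao. Understanding gradual domain adaptation: Improved analysis, optimal path and beyond. *ICML*, 2022. arXiv:2204.08200.

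## A Proofs for Theoretical Analysis

We begin with the concentration result that we cite.

**McDiarmid's inequality** (McDiarmid, 1989; Boucheron et al., 2013, Theorem 6.2 and its proof). *Let $F$ be a function of independent random variables. Suppose that changing the $i$-th variable changes $F$ by at most $b_i$, and that $\sum_ib_i^2\le v$. Then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2v/8}$ for all $\lambda>0$. Consequently, with probability at least $1-\delta$,*

$$
F\le\mathbb EF+\sqrt{\tfrac v2\log(1/\delta)}.
$$

**Proof of Lemma 5.1.** By (A1), (A2) and Cauchy–Schwarz,

$$
|\ell_h(z)-\ell_h(z')|\le L\big(R\|x-x'\|_2+|y-y'|\big)\le\Lambda\|z-z'\|_2.
$$

Integrate against a coupling of $D$ and $D'$, take the infimum, and use (1). ∎

**Proof of Lemma 5.2.** Let $(z_i')$ be an independent copy of $S_t=(z_i)$. Jensen's inequality and the exchangeability of each pair $z_i,z_i'$ give

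$$
\begin{aligned}
n_t\,\mathbb E\Phi_t&\le\mathbb E\sup_h\sum_i\big(\ell_h(z_i')-\ell_h(z_i)\big)\\
&=\mathbb E\sup_h\sum_i\sigma_i\big(\ell_h(z_i')-\ell_h(z_i)\big)\le2\,\mathbb E\sup_h\sum_i\sigma_i\ell_h(z_i).
\end{aligned}
$$

Next, for any function $A:\mathcal H\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E_{\sigma_i}\sup_h\big[A(h)+\sigma_i\ell_h(z_i)\big]
&=\sup_{h,h'}\big[A(h)+A(h')+\ell_h(z_i)-\ell_{h'}(z_i)\big]\\
&\le\sup_{h,h'}\big[A(h)+A(h')+L|h(x_i)-h'(x_i)|\big]\\
&=2\,\mathbb E_{\sigma_i}\sup_h\big[A(h)+\sigma_iLh(x_i)\big].
\end{aligned}
$$

The last step drops the absolute value by symmetry in $h,h'$. Conditioning on the sample and the other signs, we may thus replace $\ell_h(z_i)$ by $Lh(x_i)$ one index at a time. Now apply (A3). ∎

**Proof of Theorem 5.3.** Fix $\eta>0$ and a nonrandom $g\in\mathcal H$ with $\epsilon_\kappa(g)\le\inf_h\epsilon_\kappa(h)+\eta$. By (2), Lemma 5.1 and the definition of $\Phi_t$,

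$$
\begin{aligned}
\epsilon_\kappa(\hat h_\kappa)&\le\hat\epsilon_\kappa(\hat h_\kappa)+\Phi_\kappa\le\hat\epsilon_\kappa(g)+\Phi_\kappa,\\
\epsilon_\kappa(g)-\eta&\le\epsilon_\kappa(\hat h_1)\le\hat\epsilon_1(\hat h_1)+\Phi_1+\Lambda W_p(D_1,D_\kappa).
\end{aligned}
$$

Add the two lines, and pass from $D_\kappa$ to $D_T$ by Lemma 5.1. With $Z=\Phi_1+\Phi_\kappa+\hat\epsilon_\kappa(g)-\epsilon_\kappa(g)$, this gives

$$
\epsilon_T(\hat h_\kappa)\le\Lambda W_p(D_T,D_\kappa)+\hat\epsilon_1(\hat h_1)+\Lambda W_p(D_1,D_\kappa)+Z+\eta.
$$

Since $g$ is nonrandom, $\mathbb E\hat\epsilon_\kappa(g)=\epsilon_\kappa(g)$. Lemma 5.2 therefore gives $\mathbb EZ\le2LB(n_1^{-1/2}+n_\kappa^{-1/2})$.

Changing one example of $S_1$ moves $Z$ by at most $2B/n_1$, and changing one of $S_\kappa$ moves it by at most $4B/n_\kappa$. McDiarmid's inequality with $v=16B^2(1/n_1+1/n_\kappa)$ shows that, with probability at least $1-\delta$,

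$$
Z\le\mathbb EZ+c\sqrt{1/n_1+1/n_\kappa}.
$$

So the event that (3) holds with $\eta$ added to its right side has probability at least $1-\delta$. As $\eta\downarrow0$, these events decrease to the event (3). ∎

**Proof of Theorem 5.4.** Suppose $\kappa\ge2$. Put $s=\sum_tn_t^{-1/2}$ and $r=(\sum_t1/n_t)^{1/2}$, so that $r\le s$. The fourth and sixth terms of (5) add up to

$$
\Big(1-\frac1\kappa\Big)(4\sqrt2LB+c)\,s+\frac{c+1}\kappa\,r\;\ge\;2LBs+cr,\tag{6}
$$

which is at least the second line of (3). The fifth term is nonnegative, and $W_p(D_1,D_\kappa)\le\sum_t\Delta_{t,t+1}$. Hence (3) implies (5).

Now suppose $\kappa=1$, so that $n_1=N\ge2$. By Lemma 5.1 and McDiarmid's inequality for $\Phi_1$ with $v=4B^2/N$, with probability at least $1-\delta$,

$$
\epsilon_T(\hat h_1)\le\Lambda W_p(D_T,D_1)+\hat\epsilon_1(\hat h_1)+\mathbb E\Phi_1+c/\sqrt N.
$$

It remains to check that

$$
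\mathbb E\Phi_1\le6B\sqrt{4\pi\log N}\,\mathcal R_1^{\rm seq}(\mathcal H)+1/\sqrt N.
$$

If $B\ge1/8$, this follows from (4), because $\frac68\sqrt{4\pi\log2}>2$. If $B<1/8$, note that the two points of $\mathcal Y$ are at distance $2$ and $|\mathcal L|\le B$. Thus (A2) also holds with $B$ in place of $L$, and Lemma 5.2 gives $\mathbb E\Phi_1\le2B^2/\sqrt N\le1/\sqrt N$. ∎

## B Inexact Fine-Tuning

The following extension is not needed for Theorem 5.4. It uses the previous classifier in place of $g$, together with the conditioning argument familiar from online-to-batch conversion (Cesa-Bianchi et al., 2004).

**Lemma B.1.** *Theorem 5.4 remains true if, instead of (2), each $\hat h_t\in\mathcal H$ is a function of $S_1,\dots,S_t$ and $\hat\epsilon_t(\hat h_t)\le\hat\epsilon_t(\hat h_{t-1})$ for $t\ge2$.*

**Proof.** The proof for $\kappa=1$ did not use (2), so let $\kappa\ge2$. Put $Z_1=\Phi_1$ and $Z_t=\Phi_t+\hat\epsilon_t(\hat h_{t-1})-\epsilon_t(\hat h_{t-1})$ for $t\ge2$. Then $\epsilon_1(\hat h_1)\le\hat\epsilon_1(\hat h_1)+Z_1$, and for $t\ge2$,

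$$
\epsilon_t(\hat h_t)\le\hat\epsilon_t(\hat h_{t-1})+\Phi_t\le\epsilon_{t-1}(\hat h_{t-1})+\Lambda\Delta_{t-1,t}+Z_t.
$$

Summing and applying Lemma 5.1 gives

$$
\epsilon_T(\hat h_\kappa)\le\Lambda W_p(D_T,D_\kappa)+\hat\epsilon_1(\hat h_1)+\Lambda\sum_{t=1}^{\kappa-1}\Delta_{t,t+1}+\sum_{t=1}^\kappa Z_t.
$$

Given the earlier samples, $Z_t$ has mean at most $2LB/\sqrt{n_t}$ and bounded differences $4B/n_t$. Apply the exponential form of McDiarmid's inequality conditionally, for $t=\kappa,\dots,1$. With $s,r$ as in (6), this yields

$$
\mathbb E\exp\Big(\lambda\sum_tZ_t\Big)\le\exp\big(2\lambda LBs+2\lambda^2B^2r^2\big)\qquad(\lambda>0).
$$

By Markov's inequality with the best $\lambda$, we have $\sum_tZ_t\le2LBs+cr$ with probability at least $1-\delta$. Now (6) gives (5). ∎

## C Boundary Cases

Both examples below satisfy (A1)–(A3).

**A single training example.** Let $\mathcal X=\{-1,1\}$, and let $D_T=D_1$ have $x$ uniform and $y=x$. Let $\mathcal H$ consist of the two constant classifiers. Take $\mathcal L(u,y)=2|u-y|$, with $R=0$, $L=2$ and $B=4$.

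If $\kappa=n_1=1$, the minimizer always has empirical loss $0$ and target risk $2$. For $\delta=e^{-1/512}$, the right side of (5) equals $1+4\sqrt{8/512}=3/2$. Thus (5) fails with probability one.

**The cost $\|z-z'\|_p$ with $p>2$.** Let $w=d^{-1/2}(1,\dots,1)$ and $\mathcal X=\{w,-w\}$. Let $\mathcal H$ contain only the classifier $h(\pm w)=\pm1$. Take $\mathcal L(u,y)=|u-y|/2$, with $R=B=1$ and $L=1/2$. Let every source be the point mass at $(w,1)$, and let the target be the point mass at $(-w,1)$.

The target risk is $1$. With this cost, the first term of (5) equals $\sqrt2\,d^{1/p-1/2}$, and the second, third and fifth terms vanish. The other two terms tend to zero as the samples grow. So (5) fails for large $d$ and large samples.
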